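\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\title{Stability-based Optimal Lower Bounds for Adaptive\\ Pointwise and Pairwise Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering and graph-based learning, pairwise information is often acquired one query at a time, and the learner may choose each query after seeing the earlier answers. How much this freedom helps has remained open for a basic task: the number of adaptive queries needed to estimate the maximum cut of an $n$-vertex graph within $\epsilon n^2$ was only known to lie between the orders $\epsilon^{-3}$ and $\epsilon^{-4}$. We prove that it is $\Theta(\min\{n^2,\epsilon^{-4}\})$. The proof bounds quantities that resemble the on-average stability of pointwise and pairwise learning (PPL). We show that every adaptive learner with few queries is stable under the replacement of hidden labels. The same lower bound follows for estimating the correlation clustering cost, the distance to bipartiteness, and the top eigenvalue of a bounded matrix. For a mixed risk with pointwise weight $\tau$, estimating the optimum takes $\Theta(\tau^2\epsilon^{-2}+(1-\tau)^4\epsilon^{-4})$ queries. For noisy labels of bias $\alpha$ and noisy comparisons of bias $\beta$, deciding whether two items share a class takes $\Theta(\beta^{-2}(\alpha^2+\beta^2)^{-1})$ queries.
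\end{abstract}

\section{Introduction}
A learner that labels a large collection of items can draw on two kinds of evidence. Pointwise evidence concerns a single item, such as its noisy label. Pairwise evidence concerns two items, such as a judgment that they are similar. With $n$ items there are about $n^2/2$ pairs, so reading all the pairwise evidence is rarely affordable. One then wants to know how many observations are needed to estimate the best attainable loss, or to predict the relation between two given items.

The standard test case is Max-Cut, whose estimation from queries goes back to \citet{ggr}. \citet{bender} and \citet{bei} recently showed that $O(\epsilon^{-2})$ random vertices suffice for additive error $\epsilon n^2$. Reading all pairs among them costs $O(\epsilon^{-4})$ queries. \citet{he} showed that the exponent $4$ is right when the queries are fixed in advance, and proved a cubic lower bound when they are adaptive. Table~\ref{tab:maxcut} displays the remaining gap. No general principle closes it, since adaptivity gives a nearly quadratic saving for some properties of dense graphs \citep{gw}.

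\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{cccc}
\hline
Type & Reference & Queries & Order\\
\hline
Upper bound & \citet{bender,bei} & Non-adaptive & $\epsilon^{-4}$\\
Lower bound & \citet{he} & Non-adaptive & $\epsilon^{-4}$\\
Lower bound & \citet{he} & Adaptive & $\epsilon^{-3}$\\
Lower bound & Ours (Corollary~\ref{cor:graph}) & Adaptive & $\epsilon^{-4}$\\
\hline
\end{tabular}
\caption{Query bounds for estimating Max-Cut within $\epsilon n^2$. Only the exponents of earlier bounds are recorded. Our bound loses no logarithmic factor.}
\label{tab:maxcut}
\end{table}

Our stability notion resembles the one in the analysis of pointwise and pairwise learning (PPL) by \citet{wang}. They handle both kinds of loss with one notion of stability, which replaces one example for a pointwise term and two examples for a pairwise term. There, stability is a desirable property of particular algorithms, because it prevents overfitting. We apply a similar replacement to the \emph{hidden labels} of the items. Stability then becomes an obstruction: a learner whose behavior barely depends on these labels cannot predict them.

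The paper makes two contributions. The first is a stability inequality that holds for every adaptive learner and depends only on its number of queries. The second is a set of optimal query bounds derived from it, which closes the gap in Table~\ref{tab:maxcut} and covers mixtures of pointwise and pairwise evidence.

\section{Related Work}
Our results connect the literature on pairwise queries with the literature on stability.

{\bf Learning and estimation from pairwise queries.}
\citet{afkk} extended the sampling approach of \citet{ggr} to dense constraint satisfaction problems. The optimal number of sampled vertices is now known \citep{bender,bei}. A lower bound on vertices does not give its square as a lower bound on queries, because a learner need not read a whole induced subgraph. Likewise, the general conversion of adaptive testers into non-adaptive ones squares the number of queries \citep{gt}. \citet{sw} estimate all eigenvalues of a bounded symmetric matrix within $\epsilon n$ from $\widetilde O(\epsilon^{-4})$ entries. \citet{ms} study clustering from persistently noisy same-cluster queries. For answers of bias $\beta$, the algorithm of \citet{pz} has an initial cost that scales as $\beta^{-4}$. The work closest to ours is \citet{he}. Hard distributions of the type we use, and a connection with the Ising model, already appear there.

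{\bf Stability and lower bound techniques.}
Replacement stability was developed by \citet{bousquet} and \citet{shalev}, and our definition has the form of the mixed on-average version of \citet{wang}. For a fixed observation graph, information-percolation bounds limit what can be learned about hidden labels \citep{abbe,pw}. Following Fourier coefficients from one step to the next is familiar from streaming lower bounds for Max-Cut \citep{kk}. We also use the two-point moment inequality of \citet{bonami} and the decoupling argument of \citet{rv}. To our knowledge, the new ingredient is a potential that divides the sixth power of each stability coefficient by an Ising correlation on the graph queried so far. Its expected growth is of second order, whichever pair is queried next.

\section{Preliminaries}
We first describe the two query problems and then define the stability notion. Throughout, $[n]=\{1,\ldots,n\}$ with $n\ge2$. The letters $c,C$ and the notation $O,\Omega,\Theta$ refer to absolute positive constants.

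\subsection{Pointwise and pairwise queries}
A learner may be randomized and has unlimited computing power. It is \emph{adaptive} if each query may depend on all earlier answers. Queries are counted in the worst case. The \emph{transcript} consists of the learner's random coins, its queries and their answers.

{\bf Risk estimation.}
An instance consists of pointwise losses $f_i:\{\pm1\}\to[0,1]$ for $i\in[n]$ and pairwise losses $g_{ij}:\{\pm1\}^2\to[0,1]$ for $i<j$. Given $\tau\in[0,1]$, the PPL risk of a labeling $\w\in\{\pm1\}^n$ and its optimum are
\begin{equation}\label{eq:risk}
R(\w)=\frac{\tau}{n}\sum_{i}f_i(w_i)+\frac{1-\tau}{\binom n2}\sum_{i<j}g_{ij}(w_i,w_j),
\qquad R^*=\min_{\w}R(\w).
\end{equation}
A pointwise query reveals one table $f_i$, and a pairwise query reveals one table $g_{ij}$. We say that a learner \emph{estimates} a quantity within $\epsilon$ if, on every instance, its error is at most $\epsilon$ with probability at least $2/3$. After rescaling, Max-Cut and correlation clustering with two clusters are special cases with $\tau=0$.

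{\bf Noisy labels and comparisons.}
Fix $\alpha\in[0,1/2]$ and $\beta\in(0,1]$. Under the \emph{planted law} $\PP_1$, the hidden labels $x_1,\ldots,x_n$ are independent uniform signs. Given $x$, the pointwise answers $s_i$ and the pairwise answers $y_{ij}=y_{ji}$ are independent signs with
\begin{equation}\label{eq:model}
\E_1[s_i\mid x]=\alpha x_i,\qquad \E_1[y_{ij}\mid x]=\beta x_ix_j .
\end{equation}
Under the \emph{null law} $\PP_0$, all answers are independent uniform signs. Each answer is drawn only once, so we may assume that no query is repeated.

In lower bounds we give the whole vector $s$ to the learner for free, and we replace $x_i$ by $s_ix_i$ and $y_{ij}$ by $s_is_jy_{ij}$. Under both laws, $s$ is uniform and independent of the new variables. It can therefore be treated as part of the learner's coins. We call the result the \emph{reduced model}. It has pairwise queries only. Under $\PP_1$, its labels are independent signs of mean $\alpha$, and the second identity of \eqref{eq:model} still holds. Under $\PP_0$, its answers are still independent and uniform.

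\subsection{Label stability}
In the reduced model, put
\[
\sigma=\sqrt{1-\alpha^2},\qquad \phi_I(x)=\prod_{i\in I}\frac{x_i-\alpha}{\sigma}\quad(I\subseteq[n]).
\]
Let $A(x)$ be the random transcript of a learner $A$ when the hidden labels are $x$. Let $x^I$ be obtained from $x$ by replacing the coordinates in $I$ with independent copies.

\begin{definition}\label{def:stab}
(On-average Label Stability). For nonempty $I\subseteq[n]$, let
\[
V_I=\sup_{o}\ \E\Big[\big(o(A(x))-o(A(x^I))\big)\,\phi_I(x)\Big],
\]
where $o$ ranges over measurable maps from transcripts to $[-1,1]$. The learner is $\gamma$-on-average label stable if $\sum_{I\neq\emptyset}V_I^4\le\gamma^4$.
\end{definition}

\begin{remark}
For $|I|=1$ and $|I|=2$, these are the replace-one and replace-two differences in the on-average loss stability of \citet{wang}, taken for the losses $-o\,\phi_I$. Larger sets are included because a query can transfer dependence from one order to another.
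\end{remark}

The quantities $V_I$ can be read from the likelihood. If a transcript has queries $\{i_t,j_t\}$ with answers $y_t$, set
\begin{equation}\label{eq:Z}
\ell(x)=\prod_t(1+\beta y_tx_{i_t}x_{j_t}),\qquad Z(I)=\E_x[\ell(x)\phi_I(x)].
\end{equation}
Here $\E_x$ averages over independent signs of mean $\alpha$, with the transcript held fixed. By the chain rule, $\ell(x)$ is the density of $A(x)$ with respect to the null law of the transcript. Thus $Z(\emptyset)$ is the likelihood ratio of $\PP_1$ to $\PP_0$ on transcripts. For $I\ne\emptyset$, the variable $\phi_I(x)$ is centered and independent of $A(x^I)$. Hence
\begin{equation}\label{eq:V}
V_I=\sup_o\E\big[o(A(x))\phi_I(x)\big]=\E_0|Z(I)| .
\end{equation}

\section{Main Results}
We begin with the stability inequality and then apply it to prediction and to risk estimation.

\subsection{Stability of adaptive learners}
For a budget of $q$ pairwise queries, define
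\begin{equation}\label{eq:kappa}
\lambda=140\beta^2,\qquad \kappa=q\lambda(\lambda+\alpha^2).
\end{equation}
The next theorem is proved in \emph{Supplementary Material B.1}.

\begin{theorem}\label{thm:stab}
Suppose that $\kappa\le1/128$. For every $n$ and every adaptive learner with at most $q$ queries in the reduced model,
\begin{equation}\label{eq:main}
\E_0\sum_{I\subseteq[n]}Z(I)^4\le 1+15\kappa .
\end{equation}
Consequently, the learner is $(15\kappa)^{1/4}$-on-average label stable, and the laws of its transcript under $\PP_0$ and $\PP_1$ are within total variation distance $2\sqrt\kappa$.
\end{theorem}

\begin{remark}
To see the difficulty, take $\alpha=0$. If the query graph is fixed, then $\E_0Z(I)^2$ is an unnormalized correlation of a ferromagnetic Ising model on that graph. This identity is lost when the graph depends on the answers. We instead let $W_t(I)$ be such a correlation on the first $t$ queries, with $\beta^2$ increased to $\lambda$, and follow the potential
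\[
\Psi_t=\sum_I Z_t(I)^6/W_t(I).
\]
The growth of the denominators offsets the increase of order $\beta^2$ in the numerators. Each query then multiplies the expected potential by only $1+O(\beta^4)$. No restriction on the degrees of the query graph is needed. We have not optimized the constants.
\end{remark}

\subsection{Query bounds for prediction}
Theorem~\ref{thm:stab} determines how noisy labels and noisy comparisons combine. The proof of the following result is in \emph{Supplementary Material B.2}.

\begin{theorem}\label{thm:pred}
Let $\alpha\in[0,1/2]$ and $\beta\in(0,1]$. Under the planted law \eqref{eq:model}, every adaptive learner that outputs $x_1x_2$ with probability at least $2/3$ needs
\[
q\ge\frac{c}{\beta^2(\alpha^2+\beta^2)}
\]
pairwise queries, even if pointwise queries are free. Conversely, let $m_0=C\beta^{-2}(\alpha^2+\beta^2)^{-1}$. If $n\ge m_0$, then a non-adaptive learner succeeds with at most $m_0$ queries in total.
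\end{theorem}

\begin{remark}
Without pointwise evidence, relating just two items costs $\Theta(\beta^{-4})$ queries, however large the pool of other items is. A start-up cost of this order is therefore unavoidable in clustering with a faulty oracle. Noisy labels improve the order only when $\alpha\gg\beta$, and then the cost is $\Theta(\alpha^{-2}\beta^{-2})$.
\end{remark}

\subsection{Query bounds for risk estimation}
We now return to the worst-case problem \eqref{eq:risk}. Both results of this subsection are proved in \emph{Supplementary Material B.3}.

\begin{theorem}\label{thm:risk}
Let $\tau\in[0,1]$, $\epsilon\in(0,1/20]$ and $n\ge C\epsilon^{-2}$. The smallest number of adaptive queries with which $R^*$ can be estimated within $\epsilon$ is
\[
\Theta\Big(\frac{\tau^2}{\epsilon^2}+\frac{(1-\tau)^4}{\epsilon^4}\Big).
\]
A non-adaptive learner attains this order.
\end{theorem}

\begin{remark}
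The lower bound is the main new part. The upper bound uses the vertex sampling theorem of \citet{bei}, together with a replace-one argument that separates the two weights. The two terms balance when $1-\tau$ is of order $\sqrt\epsilon$. A pairwise component of smaller weight does not change the order of the cost, although it can move $R^*$ by much more than $\epsilon$.
\end{remark}

The hard instances are unweighted, so the lower bound also applies to several classical problems. In each of them, a query reveals one entry of the input matrix.

\begin{corollary}\label{cor:graph}
There are absolute constants $c,\epsilon_0,n_0>0$ such that, for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, estimating any of the following requires at least $c\min\{n^2,\epsilon^{-4}\}$ adaptive queries:
\begin{enumerate}
\item[(a)] the maximum cut of a simple graph on $n$ vertices, within $\epsilon n^2$;
\item[(b)] the least number of edges whose deletion makes such a graph bipartite, within $\epsilon n^2$;
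\item[(c)] the least number of disagreements of a clustering of a complete signed graph, within $\epsilon n^2$, where the number of clusters is either unrestricted or at most a given $k\ge2$;
\item[(d)] the largest eigenvalue of a symmetric $n\times n$ matrix with entries in $[-1,1]$, within $\epsilon n$.
\end{enumerate}
\end{corollary}

\begin{remark}
Table~\ref{tab:summary} compares these bounds with the available algorithms. The order is optimal for (a) and (b), and for (c) with any fixed $k$. For (d) it is optimal up to logarithmic factors. For (c) with an unrestricted number of clusters, we claim only the lower bound.
\end{remark}

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|cc}
\hline
Task & Adaptive lower bound (ours) & Non-adaptive upper bound\\
\hline
Max-Cut, distance to bipartiteness & $\Omega(\epsilon^{-4})$ & $O(\epsilon^{-4})$ \citep{bei}\\
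Correlation clustering, fixed $k$ & $\Omega(\epsilon^{-4})$ & $O_k(\epsilon^{-4})$ \citep{bei}\\
Largest eigenvalue & $\Omega(\epsilon^{-4})$ & $\widetilde O(\epsilon^{-4})$ \citep{sw}\\
\hline
Optimal PPL risk & $\Omega(\tau^2\epsilon^{-2}+(1-\tau)^4\epsilon^{-4})$ & Same order (Theorem~\ref{thm:risk})\\
Prediction of $x_1x_2$ & $\Omega(\beta^{-2}(\alpha^2+\beta^2)^{-1})$ & Same order (Theorem~\ref{thm:pred})\\
\hline
\end{tabular}
\caption{Query bounds for large $n$ ($O_k$: the constant depends on $k$; $\widetilde O$: logarithmic factors are omitted).}
\label{tab:summary}
\end{table}

\section{Conclusion}
We have shown that a small query budget forces every learner to be stable with respect to the hidden labels, however its queries are chosen. This settles the adaptive query complexity of estimating Max-Cut and the optimal binary PPL risk, and of predicting a relation from noisy labels and comparisons. In these problems, adaptivity saves at most a constant factor. The optimal dependence on the number of classes and on the confidence level remains to be determined.

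\begin{thebibliography}{99}
\small
\bibitem[Abbe and Boix-Adser\`a(2020)]{abbe} Abbe, E.; and Boix-Adser\`a, E. 2020. An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30(3).
\bibitem[Alon et~al.(2003)]{afkk} Alon, N.; Fernandez de la Vega, W.; Kannan, R.; and Karpinski, M. 2003. Random sampling and approximation of MAX-CSPs. \emph{Journal of Computer and System Sciences}, 67(2).
\bibitem[Bei and Wu(2026)]{bei} Bei, X.; and Wu, W. 2026. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem[Bender and Krauthgamer(2026)]{bender} Bender, I.; and Krauthgamer, R. 2026. Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\bibitem[Bonami(1970)]{bonami} Bonami, A. 1970. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2).
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. \emph{Journal of Machine Learning Research}, 2.
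\bibitem[Goldreich et~al.(1998)]{ggr} Goldreich, O.; Goldwasser, S.; and Ron, D. 1998. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4).
\bibitem[Goldreich and Trevisan(2003)]{gt} Goldreich, O.; and Trevisan, L. 2003. Three theorems regarding testing graph properties. \emph{Random Structures \& Algorithms}, 23(1).
\bibitem[Goldreich and Wigderson(2021)]{gw} Goldreich, O.; and Wigderson, A. 2021. Non-adaptive vs adaptive queries in the dense graph testing model. In \emph{FOCS}.
\bibitem[He(2026)]{he} He, S. 2026. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.
\bibitem[Kapralov and Krachun(2019)]{kk} Kapralov, M.; and Krachun, D. 2019. An optimal space lower bound for approximating MAX-CUT. In \emph{STOC}.
\bibitem[Mazumdar and Saha(2017)]{ms} Mazumdar, A.; and Saha, B. 2017. Clustering with noisy queries. In \emph{NeurIPS}.
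\bibitem[Peng and Zhang(2021)]{pz} Peng, P.; and Zhang, J. 2021. Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle. In \emph{COLT}.
\bibitem[Polyanskiy and Wu(2020)]{pw} Polyanskiy, Y.; and Wu, Y. 2020. Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2(1).
\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M.; and Vershynin, R. 2013. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18.
\bibitem[Shalev-Shwartz et~al.(2010)]{shalev} Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11.
\bibitem[Swartworth and Woodruff(2025)]{sw} Swartworth, W.; and Woodruff, D.~P. 2025. Tight sampling bounds for eigenvalue approximation. In \emph{SODA}.
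\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et~al.(2023)]{wang} Wang, J.; Chen, J.; Chen, H.; Gu, B.; Li, W.; and Tang, X. 2023. Stability-based generalization analysis for mixtures of pointwise and pairwise learning. In \emph{AAAI}. arXiv:2302.09967.
\end{thebibliography}

\newpage
\section{A.~~Notations}
Table~\ref{tab:notation} collects the symbols used in the proofs.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
$n$ & Number of items & $q$ & Query budget\\ \hline
$f_i,\ g_{ij}$ & Pointwise and pairwise losses & $\tau$ & Pointwise weight\\ \hline
$x$ & Hidden labels & $s_i,\ y_{ij}$ & Noisy answers\\ \hline
$\alpha,\ \beta$ & Biases of the answers & $\sigma$ & $\sqrt{1-\alpha^2}$\\ \hline
$\PP_0,\ \PP_1$ & Null and planted laws & $\lambda,\ \kappa$ & Parameters in \eqref{eq:kappa}\\ \hline
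$Z_t(I)$ & Coefficient \eqref{eq:Z} after $t$ queries & $W_t(I)$ & Weight \eqref{eq:W} after $t$ queries\\ \hline
$I\triangle J$ & Symmetric difference & $\|\cdot\|$ & Spectral norm\\ \hline
$\one$ & All-ones vector & $\one_U$ & Indicator vector of $U$\\ \hline
\end{tabular}
\caption{Notations.}
\label{tab:notation}
\end{table}

\section{B.~~Proofs of main theoretical results}
Lemmas~\ref{lem:two}--\ref{lem:ising} give Theorem~\ref{thm:stab}, from which Theorem~\ref{thm:pred} follows directly. Lemma~\ref{lem:test} converts Theorem~\ref{thm:stab} into the pairwise lower bounds of Theorem~\ref{thm:risk} and Corollary~\ref{cor:graph}. The quoted Lemma~\ref{lem:sample} is needed only for the upper bound in Theorem~\ref{thm:risk}.

\subsection{B.1~~~Proof of Theorem 1}
For $a\ge0$ and $u>0$, let $F(a,u)=a^3/u$. Extend it by $F(a,0)=\lim_{u\downarrow0}F(a,u)$, so that $F(0,0)=0$ and $F(a,0)=\infty$ for $a>0$. The function $F$ is nondecreasing in $a$. For $u>0$, its Hessian has nonnegative diagonal entries and determinant $3a^4/u^4\ge0$. Hence $F$ is jointly convex, and convexity extends to $u=0$ by taking limits.

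\begin{lemma}\label{lem:two}
For $0\le\mu\le1/7$ and $a,b,u,v\ge0$,
\[
F(a+\mu b,\,u+7\mu v)+F(b+\mu a,\,v+7\mu u)\le(1+12\mu^2)\big(F(a,u)+F(b,v)\big).
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:two}}
The case $\mu=0$ is trivial. By symmetry, and by adding to $u$ and $v$ a positive number that tends to zero, we may assume $0<u\le v$. Denote the two terms on the left by $T_1,T_2$, and put
\[
F_1=\frac{a^3}{u},\qquad F_2=\frac{b^3}{v},\qquad p=\frac{\mu v}{u},\qquad r=\frac{\mu u}{v}\le p .
\]
Convexity of the cube gives, for $z,z'\ge0$ and $\delta>0$,
\begin{equation}\label{eq:cube}
(z+z')^3\le(1+\delta)^2\big(z^3+\delta^{-2}z'^3\big).
\end{equation}

Suppose first that $p\le1/2$. This condition is equivalent to $(1+p)^2\le(1-p)(1+7p)$. Apply \eqref{eq:cube} with $\delta=p$, and note that $\mu^3/(p^2u)=r/v$. We get
\[
T_1\le\frac{(1+p)^2}{1+7p}\,(F_1+rF_2)\le(1-p)F_1+rF_2 .
\]
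Since $r\le1/2$, the symmetric computation gives $T_2\le(1-r)F_2+pF_1$. Therefore $T_1+T_2\le F_1+F_2$.

Suppose next that $p>1/2$. Then $u+7\mu v\ge\max\{9u/2,\,7\mu v\}$, and \eqref{eq:cube} with $\delta=1$ gives
\[
T_1\le\frac{4a^3+4\mu^3b^3}{u+7\mu v}\le\frac89F_1+\frac47\mu^2F_2 .
\]
With $\delta=5\mu^2$, it gives
\[
T_2\le\frac{(b+\mu a)^3}{v}\le(1+5\mu^2)^2\Big(F_2+\frac{F_1}{25p}\Big)\le(1+11\mu^2)F_2+\frac19F_1 .
\]
The last step uses $25\mu^2\le1$ and $\frac{2}{25}(54/49)^2<\frac19$. Adding the two bounds finishes the proof. \qed

\medskip
We now define the weights. Let $\xi\in\{\pm1\}^n$ be uniform and write $\xi_I=\prod_{i\in I}\xi_i$. For a simple graph $G$ on $[n]$, viewed as a set of edges, let
\begin{equation}\label{eq:W}
h_G(\xi)=\prod_{\{i,j\}\in G}\big(1+\lambda(\xi_i+\alpha^2)(\xi_j+\alpha^2)\big),\qquad W_G(I)=\E_\xi[h_G(\xi)\,\xi_I].
\end{equation}
Expanding the product shows that $W_G(I)\ge0$.

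Consider a deterministic learner in the reduced model. Let $G_t$ be the set of its first $t$ queries, let $W_t=W_{G_t}$, and let $Z_t$ be given by \eqref{eq:Z} for the first $t$ answers. If the learner stops early, these quantities keep their last values. Define
\[
\Psi_t=\sum_{I\subseteq[n]}F\big(Z_t(I)^2,\,W_t(I)\big).
\]

\begin{lemma}\label{lem:potential}
If $\lambda\le1/4$, then $\E_0\Psi_q\le\exp(4\lambda^2q)$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:potential}}
Both $Z_0$ and $W_0$ equal $1$ at $I=\emptyset$ and vanish elsewhere, so $\Psi_0=1$. It suffices to show that
\begin{equation}\label{eq:step}
\E_0[\Psi_t\mid y_1,\ldots,y_{t-1}]\le(1+4\lambda^2)\Psi_{t-1}.
\end{equation}
Fix the first $t-1$ answers. If the learner has stopped, then \eqref{eq:step} is immediate. Otherwise the next query $e=\{i,j\}$ is determined, and so is $W_t$. Under $\PP_0$, the answer $y_t$ is a fresh uniform sign. Write $Z=Z_{t-1}$ and $W=W_{t-1}$. For each of the four sets $J\subseteq e$, put
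\[
\mu_J=80\beta^2\alpha^{4-2|J|}\le\frac47\lambda\le\frac17,
\]
with the convention $0^0=1$.

Since $(\xi_i+\alpha^2)(\xi_j+\alpha^2)=\sum_{J\subseteq e}\alpha^{4-2|J|}\xi_J$ and $\lambda=140\beta^2$, the weights satisfy
\begin{equation}\label{eq:Wrec}
W_t(I)=\frac14\sum_{J\subseteq e}\big(W(I)+7\mu_JW(I\triangle J)\big).
\end{equation}

For the coefficients, use $x_i=\alpha+\sigma\phi_{\{i\}}$ and $x_i\phi_{\{i\}}=\sigma-\alpha\phi_{\{i\}}$. These identities show that $x_i\phi_I=\pm\alpha\phi_I+\sigma\phi_{I\triangle\{i\}}$, with the minus sign exactly when $i\in I$. Applying this at both endpoints of $e$ yields
\[
Z_t(I)=Z(I)+y_tD(I),\qquad D(I)=\beta\sum_{J\subseteq e}\pm\,\alpha^{2-|J|}\sigma^{|J|}Z(I\triangle J).
\]
By the Cauchy--Schwarz inequality and $\sigma\le1$,
\[
5D(I)^2\le20\beta^2\sum_{J\subseteq e}\alpha^{4-2|J|}Z(I\triangle J)^2=\frac14\sum_{J\subseteq e}\mu_JZ(I\triangle J)^2 .
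\]
For real $z,d$ and a uniform sign $y$,
\[
\E(z+yd)^6=z^6+15z^4d^2+15z^2d^4+d^6\le(z^2+5d^2)^3 .
\]
It follows that
\begin{equation}\label{eq:Zrec}
\E_{y_t}Z_t(I)^6\le\Big(\frac14\sum_{J\subseteq e}\big(Z(I)^2+\mu_JZ(I\triangle J)^2\big)\Big)^3 .
\end{equation}

The denominator $W_t(I)$ does not depend on $y_t$. So \eqref{eq:Wrec}, \eqref{eq:Zrec} and the convexity of $F$ imply
\[
\E_{y_t}\Psi_t\le\frac14\sum_{J\subseteq e}\ \sum_{I\subseteq[n]}F\Big(Z(I)^2+\mu_JZ(I\triangle J)^2,\ W(I)+7\mu_JW(I\triangle J)\Big).
\]
Fix $J$ and apply Lemma~\ref{lem:two} with
\[
\mu=\mu_J,\qquad (a,u)=\big(Z(I)^2,W(I)\big),\qquad (b,v)=\big(Z(I\triangle J)^2,W(I\triangle J)\big).
\]
The map $I\mapsto I\triangle J$ is an involution, so summing over $I$ counts both sides twice. This includes the case $J=\emptyset$. Hence the inner sum is at most $(1+12\mu_J^2)\Psi_{t-1}$. Finally, $12\mu_J^2\le12(4/7)^2\lambda^2\le4\lambda^2$, which proves \eqref{eq:step}. \qed

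\medskip
The next bound holds for every graph, so it applies to the one that the learner happens to build.

\begin{lemma}\label{lem:ising}
If $q\ge1$ and $\kappa\le1/128$, then every simple graph $G$ with at most $q$ edges satisfies
\[
\sum_{I\subseteq[n]}W_G(I)^2\le\exp(32\kappa).
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:ising}}
By Parseval's identity, the left side equals $\E h_G^2$. Let $d_i$ be the degree of $i$ in $G$, and define the pointwise and pairwise parts
\[
H_1=\sum_id_i\xi_i,\qquad H_2=\sum_{\{i,j\}\in G}\xi_i\xi_j .
\]
Since $\lambda^2\le\kappa<1$, every factor in \eqref{eq:W} is nonnegative. Thus $0\le h_G\le\exp(\lambda(H_2+\alpha^2H_1+\alpha^4q))$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E h_G^2\le\exp(2\lambda\alpha^4q)\,\big(\E\exp(4\lambda\alpha^2H_1)\big)^{1/2}\big(\E\exp(4\lambda H_2)\big)^{1/2}.
\end{equation}
For the pointwise part, $\sum_id_i^2\le2q^2$ and $\cosh z\le\exp(z^2/2)$ give
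\[
\E\exp(4\lambda\alpha^2H_1)\le\exp(16\lambda^2\alpha^4q^2).
\]

For the pairwise part, let $U$ be a uniformly random subset of $[n]$. Let $B_U$ be the $U\times U^c$ block of the adjacency matrix of $G$. Each edge crosses this partition with probability $1/2$. Writing $\xi|_U$ for the restriction of $\xi$ to $U$, we have $H_2=2\,\E_U[(\xi|_U)^\top B_U\,\xi|_{U^c}]$. By Jensen's inequality,
\[
\E\exp(4\lambda H_2)\le\E_U\E_\xi\exp\big(8\lambda(\xi|_U)^\top B_U\,\xi|_{U^c}\big).
\]
Fix $U$. Because $\cosh z\le\exp(z^2/2)$, the inner expectation does not decrease when $\xi|_U$ and then $\xi|_{U^c}$ are replaced by independent standard Gaussian vectors. Let $\rho_k$ be the singular values of $B_U$. As $G$ is simple, $\sum_k\rho_k^2\le q$, and so $64\lambda^2\sum_k\rho_k^2\le64\kappa\le1/2$. The Gaussian expectation equals
\[
\prod_k(1-64\lambda^2\rho_k^2)^{-1/2}\le\exp(64\lambda^2q),
\]
where we used $(1-z)^{-1/2}\le\exp(z)$ on $[0,1/2]$.

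Substituting both estimates into \eqref{eq:cs}, and using $\lambda\alpha^2q\le\kappa$, we obtain
\[
\log\E h_G^2\le2\lambda\alpha^4q+8(\lambda\alpha^2q)^2+32\lambda^2q\le(2+8\kappa)\lambda\alpha^2q+32\lambda^2q\le32\kappa .
\]
This proves the lemma. \qed

\subsubsection{Proof of Theorem~\ref{thm:stab}}
The case $q=0$ is trivial. For $q\ge1$, we have $\lambda\le\sqrt\kappa<1/4$. To prove \eqref{eq:main}, we may condition on the coins and take the learner to be deterministic. By Lemma~\ref{lem:potential}, $\Psi_q$ is finite almost surely, so $Z_q(I)=0$ whenever $W_q(I)=0$. H\"older's inequality and Lemma~\ref{lem:ising} give
\[
\sum_IZ_q(I)^4=\sum_IF\big(Z_q(I)^2,W_q(I)\big)^{2/3}\big(W_q(I)^2\big)^{1/3}\le\Psi_q^{2/3}\exp(32\kappa/3).
\]
Take expectations, and apply Jensen's inequality and Lemma~\ref{lem:potential}. Since $\lambda^2q\le\kappa\le1/128$,
\[
\E_0\sum_IZ_q(I)^4\le\exp(40\kappa/3)\le1+15\kappa .
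\]
This is \eqref{eq:main}.

Since $\E_0Z(\emptyset)=1$, we have $\E_0Z(\emptyset)^4\ge1$. By \eqref{eq:V},
\[
\sum_{I\ne\emptyset}V_I^4\le\sum_{I\neq\emptyset}\E_0Z(I)^4\le15\kappa .
\]
Also $\E_0Z(\emptyset)^2\le(1+15\kappa)^{1/2}\le1+8\kappa$. The total variation distance is therefore
\[
\tfrac12\E_0|Z(\emptyset)-1|\le\tfrac12\sqrt{8\kappa}\le2\sqrt\kappa .
\]
All three claims are proved. \qed

\subsection{B.2~~~Proof of Theorem 2}
\subsubsection{Lower bound}
Pass to the reduced model and multiply the learner's output by $s_1s_2$. This gives a sign $o$, computed from the transcript, with $\E_1[o\,x_1x_2]\ge1/3$. We have
\[
x_1x_2=\alpha^2+\alpha\sigma\phi_{\{1\}}+\alpha\sigma\phi_{\{2\}}+\sigma^2\phi_{\{1,2\}} .
\]
If $\kappa\le1/128$, then \eqref{eq:V} and Theorem~\ref{thm:stab} imply
\[
\frac13\le\alpha^2+V_{\{1\}}+V_{\{2\}}+V_{\{1,2\}}\le\frac14+3(15\kappa)^{1/4}.
\]
Hence $\kappa\ge36^{-4}/15$, and this also holds if $\kappa>1/128$. The bound follows because $\kappa\le140^2q\beta^2(\alpha^2+\beta^2)$.

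\subsubsection{Upper bound}
Work in the original model, condition on $x$, and let $m=\lceil4\beta^{-2}\max\{\alpha,\beta\}^{-2}\rceil$. We use the items $k=3,\ldots,m+2$.

If $\beta\ge\alpha$, the products $y_{1k}y_{2k}$ are independent signs with mean $\beta^2x_1x_2$. By Hoeffding's inequality, their majority differs from $x_1x_2$ with probability at most $\exp(-m\beta^4/2)\le\exp(-2)$.

If $\alpha>\beta$, then for each $i\in\{1,2\}$ the products $s_ky_{ik}$ are independent signs with mean $\alpha\beta x_i$. Their majority differs from $x_i$ with probability at most $\exp(-2)$. The product of the two majorities is therefore wrong with probability at most $2\exp(-2)<1/3$.

Each rule makes at most $3m$ non-adaptive queries. \qed

\subsection{B.3~~~Proofs of Theorem 3 and Corollary 1}
Take $\alpha=0$, and let $Y$ be the symmetric matrix with entries $y_{ij}$ and zero diagonal. A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ has spectral norm $O(\sqrt n)$ with probability at least $0.995$ \citep[Corollary~4.4.8]{vershynin}. Moreover, $\E_1[Y\mid x]=\beta(xx^\top-\mathrm{Id})$ and $\E_1(\one^\top x)^2=n$. So there is an absolute constant $K$ for which the events
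\[
\mathcal E_0=\big\{\|Y\|\le K\sqrt n\big\},\qquad
\mathcal E_1=\big\{\|Y-\beta xx^\top\|\le K\sqrt n,\ |\one^\top x|\le K\sqrt n\big\}
\]
satisfy $\PP_0(\mathcal E_0)\ge0.99$ and $\PP_1(\mathcal E_1)\ge0.99$. On these events,
\begin{equation}\label{eq:quad}
\max_{\w\in\{\pm1\}^n}\w^\top Y\w\le Kn^{3/2}\ \text{ on }\mathcal E_0,\qquad
x^\top Yx\ge\beta n^2-Kn^{3/2}\ \text{ on }\mathcal E_1 .
\end{equation}
On both events, $|\one^\top Y\one|=O(n^{3/2})$.

\begin{lemma}\label{lem:test}
Let $T$ be a real function of $Y$. Suppose that every value of $T$ on $\mathcal E_0$ differs by more than $2\Delta$ from every value of $T$ on $\mathcal E_1$. Then estimating $T$ within $\Delta$ requires more than $1/(128\lambda^2)=\Omega(\beta^{-4})$ adaptive queries to $Y$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:test}}
Accept if the estimate lies within $\Delta$ of some value of $T$ on $\mathcal E_1$. The acceptance probability is at least $0.99\cdot2/3=0.66$ under $\PP_1$, and at most $0.34$ under $\PP_0$. The transcript laws are thus at total variation distance at least $0.32>2/\sqrt{128}$. By Theorem~\ref{thm:stab}, $\kappa=q\lambda^2>1/128$. \qed

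\medskip
For the upper bound we quote the binary pairwise case of the known vertex sampling theorem, written for losses and normalized by the number of pairs.

\begin{lemma}\label{lem:sample}
\citep[Theorem~3]{bei} Let $\eta\in(0,1)$ and let $\bar g_{ij}:\{\pm1\}^2\to[0,1]$ for $i<j$. Then $\min_{\w}\binom n2^{-1}\sum_{i<j}\bar g_{ij}(w_i,w_j)$ can be estimated within $\eta$ from the tables induced on a uniformly random set of $O(\eta^{-2})$ items.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:risk}}
Write $\nu=1-\tau$.

\emph{Pairwise lower bound.} Suppose $\nu\ge10\epsilon$. Set $\beta=10\epsilon/\nu$, $f_i=0$ and $g_{ij}(a,b)=(1-y_{ij}ab)/2$. Each query to this instance can be answered with at most one query to $Y$, and
\[
R(\w)=\nu\Big(\frac12-\frac{\w^\top Y\w}{2n(n-1)}\Big).
\]
Let $n\ge K^2\epsilon^{-2}$. By \eqref{eq:quad}, the values of $R^*$ on $\mathcal E_0$ exceed its values on $\mathcal E_1$ by at least $\nu(\beta/2-K/\sqrt n)\ge4\epsilon$. Lemma~\ref{lem:test} gives $q=\Omega(\nu^4\epsilon^{-4})$.

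\emph{Pointwise lower bound.} Suppose $\tau\ge10\epsilon$, and put $\delta=4\epsilon/\tau$. Let $g_{ij}=0$ and let $f_i$ be the constant $b_i\in\{0,1\}$. The $b_i$ are independent, with common mean $1/2$ under one hypothesis and $1/2+\delta$ under the other. For $n\ge100\epsilon^{-2}$, Chebyshev's inequality shows that $R^*=\tau n^{-1}\sum_ib_i$ is within $\epsilon/2$ of its mean with probability at least $0.99$. The two means differ by $4\epsilon$. As in Lemma~\ref{lem:test}, the transcript laws must be at total variation distance at least $0.32$. Each query adds at most $4\delta^2$ to the Kullback--Leibler divergence of the second law from the first. Pinsker's inequality gives $0.32^2\le2\delta^2q$, so $q=\Omega(\tau^2\epsilon^{-2})$.

Since $\epsilon\le1/20$, at least one of these two cases applies, and its term is at least $1$. If the other case does not apply, its term is bounded by an absolute constant. This proves the lower bound.

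\emph{Upper bound.} Let $m_i=\min_af_i(a)$ and $M=\tau n^{-1}\sum_im_i$. Averaging over $O(1+\tau^2\epsilon^{-2})$ random items gives $M$ within $\epsilon/2$ with probability at least $5/6$. If $\nu=0$, then $R^*=M$ and we are done. Otherwise define
\[
\bar f_i(a)=\min\{\tau(f_i(a)-m_i),\,2\nu\},\qquad
\bar R(\w)=\frac1n\sum_i\bar f_i(w_i)+\frac{\nu}{\binom n2}\sum_{i<j}g_{ij}(w_i,w_j).
\]
We claim that $R^*=M+\min\bar R$. Clearly $R\ge M+\bar R$. Take a minimizer $\w$ of $\bar R$, and suppose $\bar f_i(w_i)=2\nu$ for some $i$. Then $\bar f_i(-w_i)=0$, so replacing $w_i$ by $-w_i$ lowers the pointwise part by $2\nu/n$. The replacement touches $n-1$ pairs, so it raises the pairwise part by at most $\nu(n-1)/\binom n2=2\nu/n$. After at most $n$ such replacements, we reach a minimizer with $\bar f_i(w_i)<2\nu$ for all $i$. At this labeling $R=M+\bar R$, which proves the claim.

Finally, $\bar R/(3\nu)$ is the average over $i<j$ of the tables
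\[
\bar g_{ij}(a,b)=\frac{\bar f_i(a)+\bar f_j(b)}{6\nu}+\frac{g_{ij}(a,b)}3\in[0,1].
\]
Each of them costs three queries. Put $\eta=\epsilon/(6\nu)$. If $\eta\ge1$, then $0\le\min\bar R\le\epsilon/2$ and no further query is needed. Otherwise apply Lemma~\ref{lem:sample} a constant number of times and take the median. This gives $\min\bar R$ within $\epsilon/2$ with probability at least $5/6$, using $O(\nu^4\epsilon^{-4})$ non-adaptive queries. The sum of the two estimates has the required accuracy. \qed

\subsubsection{Proof of Corollary~\ref{cor:graph}}
We compute the gap between $\mathcal E_0$ and $\mathcal E_1$ for each quantity.

(a) Let $\Gamma$ be the graph whose edges are the pairs with $y_{ij}=-1$. The cut defined by $\w$ has size
\[
\frac18\sum_{i,j}(1-Y_{ij})(1-w_iw_j)=\frac18\big(n^2-(\one^\top\w)^2-\one^\top Y\one+\w^\top Y\w\big).
\]
On $\mathcal E_0$, every cut has size at most $n^2/8+O(n^{3/2})$. On $\mathcal E_1$, the cut defined by $x$ has size at least $(1+\beta)n^2/8-O(n^{3/2})$.

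(b) This quantity is the number of edges of $\Gamma$ minus its maximum cut. The number of edges is $(n(n-1)-\one^\top Y\one)/4=n^2/4+O(n^{3/2})$ on both events. The gap is again at least $\beta n^2/8-O(n^{3/2})$.

(c) A disagreement is a pair with $y_{ij}=-1$ inside a cluster, or a pair with $y_{ij}=1$ between two clusters. A partition $\mathcal P$ of $[n]$ has
\[
\frac{n(n-1)}4+\frac14\one^\top Y\one-\frac12\sum_{U\in\mathcal P}\one_U^\top Y\one_U
\]
disagreements. On $\mathcal E_0$, the last sum is at most $\|Y\|\sum_U|U|\le Kn^{3/2}$. So every partition costs at least $n^2/4-O(n^{3/2})$. On $\mathcal E_1$, the partition into the two classes of $x$ costs
\[
\frac{n(n-1)-x^\top Yx}{4}\le\frac{(1-\beta)n^2}4+O(n^{3/2}).
\]

(d) The largest eigenvalue of $Y$ is at most $K\sqrt n$ on $\mathcal E_0$, and at least $\beta n-K\sqrt n$ on $\mathcal E_1$.

Now take $\beta=K'\max\{\epsilon,n^{-1/2}\}$ with a large enough absolute constant $K'$. Choose $\epsilon_0$ and $n_0$ so that $\beta\le1$. The gaps exceed $2\epsilon n^2$ in (a)--(c) and $2\epsilon n$ in (d). Lemma~\ref{lem:test} then gives $q=\Omega(\beta^{-4})=\Omega(\min\{n^2,\epsilon^{-4}\})$. \qed

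\end{document}
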